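# Optimal Convex Hull Complexity in Hyperbolic Spaces via Multiscale Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated classifier of Prakash, Sima, Pan, Chien and Milenkovic, clients reveal the extreme points of quantized convex hulls in the Poincaré disc. The number of these points governs both communication and privacy leakage. For $N$ uniform points and quantization error $\epsilon\asymp N^{-c}$, their main theorem bounds the expected number of extreme points by $O(N^c)$, $O(N^{1-c})$ or $O(N^{1/3})$, depending on $c$. We determine the best rate attainable by any quantizer. First, we construct a random quantizer, drawn without seeing the data, under which *every* data set in a fixed $d$-dimensional hyperbolic ball has $O(\epsilon^{-(d-1)/2})$ expected extreme points. The bound has no logarithmic factor and does not depend on $N$. Second, for uniform data we find the optimal order jointly in $N$, $\epsilon$ and the radius of the ball. For a fixed disc it is $N^{\min\{c/2,\,1/3\}}$, which improves the earlier exponent for every $c<2/3$. The matching lower bound holds even for encoders that see the whole data set. Third, we show that the original quantizer cannot reach this rate, and that no deterministic quantizer achieves our bound on all data sets.

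## 1 Introduction

Hyperbolic spaces represent hierarchical data with low distortion (Nickel & Kiela, 2017). When such data is held by several institutions, a classifier has to be trained from short summaries. Prakash et al. (2024) use convex hulls for this purpose. Each client rounds the extreme points of its classes to a shared codebook, and the server collects the resulting hulls by secure aggregation. The number of quantized extreme points determines the message length and serves as the measure of privacy leakage.

Their main result on this quantity (Theorem 5.2 of their paper) concerns $N$ independent uniform points in a fixed disc, rounded to a polar grid with error $\epsilon$ of order $N^{-c}$. The expected number of extreme points is

$$
O(N^c)\ \text{ for } c<\tfrac12,\qquad O(N^{1-c})\ \text{ for } \tfrac12\le c\le\tfrac23,\qquad O(N^{1/3})\ \text{ for } c>\tfrac23 .
\tag{1}
$$

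The unquantized hull has order $N^{1/3}$ extreme points. For $1/3<c<2/3$, the bound (1) thus allows quantization to *increase* the complexity. It also gives no guarantee for other data distributions.

We strengthen (1) in the following ways.

- **Arbitrary data.** We give a random quantizer whose expected hull complexity is $O(\epsilon^{-(d-1)/2})$ on every data set in a fixed $d$-dimensional ball (Theorem 5.1). It has the same error as the polar grid and, in the plane, the same order of bins. It acts on each point separately.
- **The optimal rate for uniform data.** In every dimension and for every radius, we prove matching upper and lower bounds whose constants depend only on $d$ (Theorem 5.2). A deterministic quantizer attains the upper bound. Table 1 shows the planar case.
- **Necessity of the design.** All three exponents in (1) are exact for the polar grid, so improving them requires a different quantizer (Proposition 5.3). On worst-case data, the best deterministic quantizer has complexity $\Theta(\epsilon^{-d(d-1)/(d+1)})$, so Theorem 5.1 requires randomness (Proposition 5.4).

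| Range of $c$ | Prakash et al. (2024) | Optimal rate (this paper) |
|---|---|---|
| $0<c<1/2$ | $O(N^c)$ | $\Theta(N^{c/2})$ |
| $1/2\le c\le 2/3$ | $O(N^{1-c})$ | $\Theta(N^{c/2})$ |
| $c>2/3$ | $O(N^{1/3})$ | $\Theta(N^{1/3})$ |

*Table 1: Expected number of extreme points for $N$ uniform points in a fixed disc, with $\epsilon\asymp N^{-c}$.*

## 2 Related Works

**Random Convex Hulls.** The planar rate $N^{1/3}$ goes back to Rényi & Sulanke (1963). The proof of (1) adapts the treatment of Har-Peled (2011). Random polytopes in a fixed hyperbolic convex body were studied by Besau et al. (2018) and Besau & Thäle (2020). Besau et al. (2026) treat horoballs, which are limits of large balls. These works do not involve quantization. Our Lemma B.1 is a hyperbolic version of the classical orthant argument (Bentley et al., 1978).

**Polytope Approximation and Coresets.** Every convex subset of the Euclidean unit ball can be approximated within $\epsilon$ by a polytope with $O(\epsilon^{-(d-1)/2})$ vertices, and this order is optimal (Dudley, 1974; Bronshtein & Ivanov, 1975). These results underlie $\epsilon$-kernels (Agarwal et al., 2004) and the hyperbolic farthest-point coresets of Park & Vigneron (2026). Such constructions inspect the whole set and select points from it. A client could therefore obtain a summary of the size in Theorem 5.1 by computing kernels before rounding. What is new here is that this size results from a single pointwise map, chosen in advance, with no selection step. Lemma A.2 is a variant of Dudley's covering argument, and our lower bound uses the standard packing of caps.

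**Grids and Perturbations.** Rounding to a lattice of spacing $\epsilon$ gives $O(\epsilon^{-d(d-1)/(d+1)})$ vertices (Andrews, 1963), and the lattice points of a ball attain this order (Bárány & Larman, 1998). In the plane, this is $\epsilon^{-2/3}$, against our $\epsilon^{-1/2}$. Every dense point set contains a subset of that size in convex position (Valtr, 1992; Bukh & Dong, 2022). Convex hulls under independent perturbations were analyzed by Devillers et al. (2015) and Calka & Yukich (2021), with bounds that grow with $N$. Our perturbations are bounded and correlated across scales.

**Stability of Perturbed Maximizers.** Comparing the probabilities of two events by translating the noise is the idea behind the follow-the-perturbed-leader analysis of Kalai & Vempala (2005). Organizing such estimates by scale is in the spirit of algorithmic chaining (Cesa-Bianchi et al., 2017). Lemma A.1 combines these ideas with a decomposition that handles the bounded support of the noise.

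## 3 Convex Hulls in Hyperbolic Spaces

Let $\mathbb H^d$, $d\ge2$, be hyperbolic space of curvature $-1$, with distance $d_H$. For curvature $-k$, multiply all lengths by $\sqrt k$. The closed ball of hyperbolic radius $R$ about the origin $o$ is $B_R$. For a finite set $\mathcal D$, we write $CH(\mathcal D)$ for the set of extreme points of its geodesic convex hull $\operatorname{conv}\mathcal D$, and we use the same notation in $\mathbb R^d$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, except where $R$ is said to be fixed.

Convexity does not depend on the model, and two models will be convenient (see Ratcliffe, 2006). In *hyperboloid coordinates* about a chosen center, a point is $z=(z_0,\bar z)$ with $\bar z\in\mathbb R^d$ and $z_0=\sqrt{1+\|\bar z\|^2}$. The volume element is $d\bar z/z_0$, and

$$\cosh d_H(z,z')=z_0z_0'-\langle \bar z,\bar z'\rangle .$$

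The point at distance $r$ from the center in direction $v$ is $(\cosh r,v\sinh r)$. Every oriented hyperplane is described by a unit vector $u$ and a number $t\in\mathbb R$. The signed distance $s_{u,t}$ to it is $1$-Lipschitz and satisfies

$$\sinh s_{u,t}(z)=\langle u,\bar z\rangle\cosh t-z_0\sinh t .\tag{2}$$

In *Klein coordinates* $y=\bar z/z_0$, geodesics are straight, and the ball of radius $r$ about the center is the Euclidean ball of radius $\tanh r$. The line element satisfies

$$\|dy\|\le ds\le \frac{\|dy\|}{1-\|y\|^2}.\tag{3}$$

To treat small and large radii together, put

$$\rho=\min\{R,1\},\qquad A=\left(\frac{\sinh R}{\rho}\right)^{d-1}\ge1 .$$

Considering $R\le1$ and $R\ge1$ separately gives

$$\sinh R\le\rho\cosh R\le2\sinh R,\qquad \sinh(R-\rho/2)\ge\tfrac13\sinh R,\tag{4}$$

$$\operatorname{vol}(B_R)\asymp\operatorname{vol}(B_{R+2\rho})\asymp A\rho^d .\tag{5}$$

The *depth* of $x\in B_R$ is $\Delta(x)=R-d_H(o,x)$. If $x$ is uniform in $B_R$, its direction is uniform and independent of its depth. By (4) and (5),

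$$\Pr(\Delta(x)\le h)\asymp h/\rho\qquad\text{for } 0<h\le\rho .\tag{6}$$

## 4 Quantized Convex Hulls: Problem Formulations and Solutions

**Definition 1 ($\epsilon$-Quantizer).** An $\epsilon$-quantizer is a Borel map $Q$ from $\mathbb H^d$, or from $B_R$, to $\mathbb H^d$ that takes finitely many values on each bounded set and satisfies $d_H(x,Q(x))\le\epsilon/2$ for all $x$. Its values are *codewords*, and its fibers are *bins*.

Every bin has diameter at most $\epsilon$, as required by Prakash et al. (2024). Their polar grid is an $\epsilon$-quantizer.

**Definition 2 (Convex hull complexities).** For a finite set $\mathcal D$, let

$$K(Q,\mathcal D)=|CH(Q(\mathcal D))|,\qquad \hat K(Q,\mathcal D)=K(Q,CH(\mathcal D)).$$

The bound (1) concerns $K$. The protocol quantizes only the extreme points, so it transmits $\hat K$ points. We bound both quantities.

Closed neighborhoods of convex sets in $\mathbb H^d$ are convex. Hence the hulls of $Q(\mathcal D)$ and of $Q(CH(\mathcal D))$ both lie within Hausdorff distance $\epsilon/2$ of $\operatorname{conv}\mathcal D$, whatever the quantizer.

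Our solution has three components.

1. **Localization.** We cut $\mathbb H^d$ into cells of radius $\rho$ and use Klein coordinates in each cell. Only $O(A)$ cells meet $B_R$. For large $R$ this is the order of the surface area of $B_R$, so localization costs only a constant factor.

2. **Covering by patches.** Rescale a cell to the unit cube, where the permitted error is of order $\delta\asymp\epsilon/\rho$. The possible pairs of an extreme point and its outward normal fall into $O(\delta^{-(d-1)/2})$ patches. Within a patch, both the position and the normal vary by $O(\sqrt\delta)$.

3. **Multiscale offsets.** We give each dyadic cube of side $2^{-j}\sqrt\delta$ a random offset of size $2^{-j/4}\delta$. Turning the normal within a patch changes the relative height of two points in such a cube by only $O(2^{-j}\delta)$. The offsets dominate this change, so each patch contributes $O(1)$ extreme points on average. They are also summable, so the total displacement is $O(\delta)$.

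## 5 Detailed Explanations and Main Results

### 5.1 Multiscale Quantization

**Algorithm 1: Multiscale Quantizer**

**Input:** the dimension $d$ and numbers $0<\epsilon\le\rho\le1$.

1. Let $m$ be the least integer with $4^{-m}\le \epsilon/\big(12(12+\sqrt d)\rho\big)$. Set $\lambda=2^{-m}$, $\delta=\lambda^2$, $\theta_j=2^{-j/4}$ and $p=4d+3$.
2. For $j=0,\dots,m$, partition $[0,1)^d$ into half-open dyadic cubes of side $\lambda2^{-j}$, called the cubes of *level* $j$. Let $S_j(y)$ be the level-$j$ cube containing $y$, and let $\operatorname{ctr}(y)$ be the center of $S_m(y)$.
3. For every cube $S$ of level at least $1$, draw an independent vector $\xi_S$ from the unit ball of $\mathbb R^d$, with density proportional to $(1-\|\xi\|)^p$.
4. Define
$$q(y)=\operatorname{ctr}(y)+\delta\sum_{j=1}^m\theta_j\,\xi_{S_j(y)} .$$
5. Fix a maximal $\rho$-separated subset of $\mathbb H^d$. Partition $\mathbb H^d$ into its Voronoi cells $V_a$, breaking ties by a fixed ordering. Let $\operatorname{kl}_a$ be Klein coordinates centered at the site $a$, and put $\psi_a=(\operatorname{kl}_a+(\rho,\dots,\rho))/(2\rho)$.
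6. **Return** the map $Q$ defined on $V_a$ by $Q=\psi_a^{-1}\circ q\circ\psi_a$.

Once the cell of a point is known, quantizing it takes $m=O(1+\log(\rho/\epsilon))$ vector additions. The offsets may be public. We require only that the data be independent of them.

### 5.2 Convex Hull Complexity for Arbitrary Data

Let $\mathcal N_\rho(\mathcal D)$ be the least number of balls of radius $\rho$ that cover $\mathcal D$.

**Theorem 5.1.** *Let $d\ge2$ and $0<\epsilon\le\rho\le1$. Algorithm 1 always returns an $\epsilon$-quantizer $Q$ of $\mathbb H^d$. For every finite $\mathcal D\subset\mathbb H^d$,*

$$\mathbb E K(Q,\mathcal D)+\mathbb E\hat K(Q,\mathcal D)\ \lesssim\ \mathcal N_\rho(\mathcal D)\left(\frac\rho\epsilon\right)^{(d-1)/2}.$$

*If $\rho=\min\{R,1\}$, then $O(A(\rho/\epsilon)^d)$ bins meet $B_R$, and for every finite $\mathcal D\subset B_R$ the expectations are $O(A(\rho/\epsilon)^{(d-1)/2})$.*

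The proof is in Appendix A. The number of bins has optimal order by (5), since each bin lies in a ball of radius $\epsilon/2$.

Suppose that several clients share $Q$ and hold subsets $\mathcal D_i\subset B_R$ of one class. The union of their quantized hulls has the same extreme points as $Q(\bigcup_i CH(\mathcal D_i))$. Theorem 5.1 therefore also bounds the aggregated hull, independently of the number of clients.

**Remark.** The offsets may move a codeword out of its own bin. If desired, one can redefine $Q(y)=y$ at every codeword $y$. Each codeword has a density, so a given finite data set almost surely contains none of them, and our bounds are unchanged.

### 5.3 Convex Hull Complexity for Uniform Data

**Theorem 5.2.** *Let $d\ge2$, $R>0$, $N\ge1$ and $0<\epsilon\le\rho=\min\{R,1\}$. Let $\mathcal D$ consist of $N$ independent uniform points in $B_R$, and put*

$$\Phi=\min\left\{N,\ \ A^{\frac2{d+1}}N^{\frac{d-1}{d+1}},\ \ A\left(\frac\rho\epsilon\right)^{\frac{d-1}2}\right\}.$$

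*(a) Algorithm 1 satisfies $\mathbb EK+\mathbb E\hat K\lesssim\Phi$. So does some deterministic $\epsilon$-quantizer, depending on $d,R,\epsilon,N$, with the same number of bins.*

*(b) Let $\mathcal Y$ be any random finite set, possibly depending on $\mathcal D$, such that $\operatorname{conv}\mathcal Y$ is always within Hausdorff distance $\epsilon$ of $\operatorname{conv}\mathcal D$. Then $\mathbb E|CH(\mathcal Y)|\gtrsim\Phi$. In particular, every deterministic or random $\epsilon$-quantizer has $\mathbb EK\gtrsim\Phi$ and $\mathbb E\hat K\gtrsim\Phi$.*

The two parts are proved in Appendices B and C. For $d=2$ and fixed $R$, we have $\Phi\asymp\min\{N^{1/3},\epsilon^{-1/2}\}$, which gives Table 1. At $c=1/2$, for example, the complexity drops from $N^{1/2}$ to $N^{1/4}$. Taking $N$ large in (b) shows that the bound of Theorem 5.1 for subsets of $B_R$ is optimal in both $\epsilon$ and $R$.

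### 5.4 Limits of Deterministic Quantization

The following two statements are proved in Appendix D. The second is a short consequence of theorems of Andrews (1963) and Bukh & Dong (2022).

**Proposition 5.3.** *Let $d=2$, fix $R$, and let $\epsilon\le\rho$. For $N$ independent uniform points in $B_R$, the polar grid of Prakash et al. (2024) satisfies*

$$\mathbb EK\asymp\min\{\epsilon^{-1},\ N\epsilon+N^{1/3}\}.$$

**Proposition 5.4.** *Fix $d$ and $R$. As $\epsilon\to0$,*

$$\inf_Q\ \sup_{\mathcal D\subset B_R}K(Q,\mathcal D)\asymp\epsilon^{-d(d-1)/(d+1)},$$

*where the infimum is over deterministic $\epsilon$-quantizers.*

## 6 Conclusion

We determined the optimal order of the expected complexity of quantized convex hulls in hyperbolic balls, for both uniform and arbitrary data. One quantizer attains both rates without inspecting the data. Our results are theoretical, and we have not optimized the constants. Natural next questions are tail bounds for the complexity, bounds on the number of higher-dimensional faces, and the performance of the quantizer on biological data.

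## A Proof of Theorem 5.1

We use the notation of Algorithm 1. In the three lemmas below, $X\subset[0,1)^d$ is a fixed nonempty set of centers of level-$m$ cubes. Since $\sum_{j\ge1}\theta_j<6$,

$$\|q(x)-x\|\le6\delta\qquad(x\in X).\tag{7}$$

### A.1 A Single Patch

Put $\gamma=1/(5p)$ and $\kappa=\gamma/(2\sqrt d+13)$. Fix a unit vector $u_0$. For a cube $S$, say that $x\in X\cap S$ *leads in* $S$ if there is a unit vector $u$ with $\|u-u_0\|\le\kappa\lambda$ such that

$$\langle u,q(x)-q(y)\rangle\ge0\qquad\text{for all } y\in X\cap S .$$

**Lemma A.1.** *For every level-$0$ cube $S_0$, the expected number of points that lead in $S_0$ is $O(1)$.*

*Proof.* Call a cube $S$ of level $j\ge1$ *bad* if $\|\xi_S\|>1-\theta_j$, and *good* otherwise. The form of the density gives

$$\Pr(S\text{ is bad})\lesssim\theta_j^{\,p+1}=2^{-(d+1)j}.\tag{8}$$

For a cube $S$ of level $j\ge0$ and a point $x\in X\cap S$, define two events:

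- $E_{x,S}$: the point $x$ leads in $S$, and $S_i(x)$ is good for all $j<i\le m$.
- $F_{x,S}$: we have $\langle u_0,q(x)-q(y)\rangle>0$ for all $y\in (X\cap S)\setminus\{x\}$.

We claim that

$$\Pr(E_{x,S})\le2\Pr(F_{x,S}).\tag{9}$$

Let $T$ be the translation of the family of offsets that adds $\gamma\theta_i^3u_0$ to $\xi_{S_i(x)}$ for each $j<i\le m$, and fixes all other offsets.

*Step 1: $T$ maps $E_{x,S}$ into $F_{x,S}$.* Take offsets in $E_{x,S}$, and let $u$ witness that $x$ leads in $S$. Let $y\in X\cap S$ with $y\ne x$, and let $i>j$ be the first level at which $S_i(y)\ne S_i(x)$. The two points share a cube of side $\lambda2^{-(i-1)}$. By (7) and the inequality $\delta\le\lambda2^{-i}$,

$$\|q(x)-q(y)\|\le2\sqrt d\,\lambda2^{-i}+12\delta\le(2\sqrt d+12)\lambda2^{-i}.$$

Consequently,

$$\langle u_0,q(x)-q(y)\rangle\ge-\|u-u_0\|\,\|q(x)-q(y)\|>-\gamma\delta2^{-i}.$$

The offsets of levels less than $i$ cancel in $q(x)-q(y)$. At levels $i,\dots,m$, the map $T$ changes the offsets of $x$ and not those of $y$. It therefore increases the left-hand side by $\gamma\delta\sum_{l=i}^m\theta_l^4\ge\gamma\delta2^{-i}$, which makes it positive.

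*Step 2: on $E_{x,S}$, the map $T$ reduces the joint density by a factor of at most $2$.* If $\|\xi\|\le1-\theta_i$, then

$$1-\|\xi+\gamma\theta_i^3u_0\|\ge1-\|\xi\|-\gamma\theta_i^3\ge(1-\|\xi\|)(1-\gamma\theta_i^2).$$

The ratio of the joint densities after and before the translation is thus at least

$$\prod_{i\ge1}(1-\gamma\theta_i^2)^p\ge1-p\gamma\sum_{i\ge1}2^{-i/2}\ge\frac12 .$$

Since $T$ preserves Lebesgue measure, Steps 1 and 2 prove (9).

*Step 3: counting.* Let $W_S$ be the number of $x\in X\cap S$ for which $E_{x,S}$ occurs. For fixed $S$, the events $F_{x,S}$ are disjoint, so (9) gives $\mathbb EW_S\le2$. Moreover, $W_S$ depends only on the offsets of cubes strictly inside $S$. It is therefore independent of whether $S$ is bad.

Suppose that $x$ leads in $S_0$. Let $S$ be the smallest bad cube containing $x$, or $S=S_0$ if there is none. Then $x$ also leads in $S$, and $E_{x,S}$ occurs. So the number of points that lead in $S_0$ is at most

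$$W_{S_0}+\sum_{S\subsetneq S_0}\mathbf 1\{S\text{ is bad}\}\,W_S .$$

There are $2^{dj}$ cubes of level $j$ in $S_0$. By independence and (8), the expectation of this sum is at most a constant times $1+\sum_{j\ge1}2^{dj}2^{-(d+1)j}=2$. ∎

### A.2 The Number of Patches

Call a pair $(x,u)$, with $x\in X$ and $\|u\|=1$, *admissible* if $\langle u,x-y\rangle\ge-12\delta$ for all $y\in X$. This notion does not involve the offsets.

**Lemma A.2.** *There are $O(\lambda^{1-d})$ admissible pairs $(x_l,u_l)$ such that every admissible pair $(x,u)$ satisfies $\|x-x_l\|\le7\lambda$ and $\|u-u_l\|\le7\lambda$ for some $l$.*

*Proof.* Let $P$ be the Euclidean convex hull of $X$. If $(x,u)$ is admissible and $y\in P$, then

$$\|x+u-y\|\ge\langle u,x+u-y\rangle\ge1-12\delta .$$

So the distance from $x+u$ to $P$ lies in $[1-12\delta,1]$.

Choose a maximal family of admissible pairs for which the points $x_l+u_l$ have mutual distances at least $\lambda$. The open balls of radius $\lambda/2$ about these points are disjoint. They lie in the shell

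$$\{z:\ 1-13\lambda<\operatorname{dist}(z,P)\le1+\lambda\}.$$

By Steiner's formula, $g(t)=\operatorname{vol}\{z:\operatorname{dist}(z,P)\le t\}$ is a polynomial of degree $d$ with nonnegative coefficients. Since $g(2)\le5^d$, it is $O(1)$-Lipschitz on $[0,2]$. The shell thus has volume $O(\lambda)$; when $13\lambda\ge1$, this follows directly from $g(2)\le5^d$. Hence the family has $O(\lambda^{1-d})$ members.

Given an admissible pair $(x,u)$, maximality provides an index $l$ with $\|(x+u)-(x_l+u_l)\|<\lambda$. Admissibility of both pairs gives $\langle u-u_l,x-x_l\rangle\ge-24\delta$. Expanding the square yields

$$\|x-x_l\|^2+\|u-u_l\|^2\le\lambda^2+48\delta=49\lambda^2 .\qquad∎$$

**Lemma A.3.** $\mathbb E|CH(q(X))|\lesssim\lambda^{1-d}$.

*Proof.* Consider a pair $(x_l,u_l)$ from Lemma A.2. The ball of radius $7\lambda$ about $x_l$ meets $O(1)$ cubes $S_0$ of level $0$. The unit vectors within $7\lambda$ of $u_l$ are covered by $O(1)$ balls of radius $\kappa\lambda$ centered at unit vectors $u_0$. Taking all these choices gives a list of $O(\lambda^{1-d})$ pairs $(S_0,u_0)$, which depends only on $X$.

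If $q(x)$ is an extreme point, it maximizes $\langle u,\cdot\rangle$ over $q(X)$ for some unit vector $u$. By (7), the pair $(x,u)$ is admissible. Hence, for some $(S_0,u_0)$ in the list, $x$ leads in $S_0$ with respect to $u_0$. Summing Lemma A.1 over the list proves the claim. ∎

### A.3 Transfer to Hyperbolic Space

*Proof of Theorem 5.1.* Every $x\in V_a$ is within distance $\rho$ of $a$. Thus $\|\operatorname{kl}_a(x)\|\le\tanh\rho<\rho$, and $\psi_a(x)\in[0,1)^d$.

The map $q$ moves points by at most $(6+\sqrt d/2)\delta$. In Klein coordinates, the displacement is therefore at most $(12+\sqrt d)\rho\delta\le\epsilon/12$. Since $\tanh1+1/12<0.9$, the segment from $\operatorname{kl}_a(x)$ to its image stays in the Euclidean ball of radius $0.9$. There, (3) gives $ds\le6\|dy\|$. So $Q$ is well defined and $d_H(x,Q(x))\le\epsilon/2$. Each cell contributes at most $\delta^{-d}$ codewords, and minimality of $m$ gives $\delta\asymp\epsilon/\rho$.

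An extreme point of a union is an extreme point of each part containing it. Also, $\psi_a$ preserves convex hulls. With $X_a=\operatorname{ctr}(\psi_a(\mathcal D\cap V_a))$, we obtain

$$K(Q,\mathcal D)\le\sum_{a:\ \mathcal D\cap V_a\ne\emptyset}|CH(q(X_a))| .$$

By Lemma A.3, each term has expectation $O((\rho/\epsilon)^{(d-1)/2})$.

The open balls of radius $\rho/2$ about the sites are disjoint, and $\rho\le1$. Comparing volumes shows that a ball of radius $\rho$ meets $O(1)$ cells. The sum therefore has $O(\mathcal N_\rho(\mathcal D))$ terms. This proves the bound for $K$. Applying it to the subset $CH(\mathcal D)$ proves the bound for $\hat K$.

Finally, let $\rho=\min\{R,1\}$. If $V_a$ meets $B_R$, the ball of radius $\rho/2$ about $a$ lies in $B_{R+2\rho}$. By (5), only $O(A)$ cells meet $B_R$. This gives the last two assertions. ∎

## B Proof of Theorem 5.2(a)

Write $\mathcal D=\{x_1,\dots,x_N\}$ and $n=N/A$, so that

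$$\Phi=A\min\left\{n,\ n^{\frac{d-1}{d+1}},\ (\rho/\epsilon)^{\frac{d-1}2}\right\}.$$

Theorem 5.1 handles coarse quantization. For fine quantization we use the following estimate, which holds for every quantizer.

**Lemma B.1.** *Let $n\ge1$ and $0\le\epsilon\le\rho$. If a Borel map $Q$ moves each point by at most $\epsilon$, then*

$$\mathbb E|CH(Q(\mathcal D))|\lesssim N\left(\epsilon/\rho+n^{-2/(d+1)}\right).$$

*Proof.* Put $w_0=\max\{48d\epsilon,\ \rho n^{-2/(d+1)}\}$. If $w_0\ge\rho$, the trivial bound $N$ suffices. So assume $w_0<\rho$, which forces $N\ge2$.

Let $w\in[w_0,\rho]$, and condition on a position of $x_1$ with $\Delta(x_1)\ge w$. We claim that, for some $c_1=c_1(d)>0$,

$$\Pr\big(Q(x_1)\text{ is extreme}\mid x_1\big)\le2^d\exp\left(-c_1n(w/\rho)^{(d+1)/2}\right).\tag{10}$$

Use hyperboloid coordinates centered at $x_1$ in which $o=(\cosh r,-e_1\sinh r)$, where $r\le R-w$. Put $\beta=1/(12d)$. For $\sigma\in\{-1,1\}^d$, define the box

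$$G_\sigma=\left\{z:\ \beta w\le\sigma_1z_1\le2\beta w,\quad \beta\sqrt{w\rho}\le\sigma_kz_k\le2\beta\sqrt{w\rho}\ \text{ for } 2\le k\le d\right\}.$$

On $G_\sigma$ we have $z_0\le1+\|\bar z\|^2/2\le1+2d\beta^2w\rho\le2$. By (4),

$$
\begin{aligned}
\cosh d_H(o,z)&=z_0\cosh r+z_1\sinh r\\
&\le\cosh r+(4d\beta^2+2\beta)\,w\sinh R\\
&\le\cosh(R-w)+\tfrac13w\sinh R\ \le\ \cosh R .
\end{aligned}
$$

The last step uses $\cosh R-\cosh(R-w)=2\sinh(R-w/2)\sinh(w/2)$ and (4). Thus $G_\sigma\subset B_R$. Its volume is at least $\frac12\beta^dw(w\rho)^{(d-1)/2}$. By (5), a uniform point falls in $G_\sigma$ with probability at least a constant times $(w/\rho)^{(d+1)/2}/A$.

Suppose that $Q(x_1)$ is extreme. Then some hyperplane through $Q(x_1)$ has $s_{u,t}\le0$ on $Q(\mathcal D)$. It follows that $|t|=|s_{u,t}(x_1)|\le\epsilon$ and that $s_{u,t}\le\epsilon$ on $\mathcal D$.

Choose $\sigma$ with $\sigma_ku_k\ge0$ for all $k$. On $G_\sigma$ we have $\langle u,\bar z\rangle\ge\beta w\sum_k|u_k|\ge\beta w$. Since $w>0$ and $\beta w\ge4\epsilon$, formula (2) gives

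$$\sinh s_{u,t}(z)\ge\beta w-2\sinh\epsilon>\sinh\epsilon .$$

So $G_\sigma$ contains none of $x_2,\dots,x_N$. A union bound over $\sigma$, together with $N-1\ge N/2$, proves (10).

Now let $w_k=2^kw_0$, and let $k^*$ be the largest $k$ with $w_k<\rho$. Split the possible depths of $x_1$ into $[0,w_0)$, the intervals $[w_k,w_{k+1})$ for $k<k^*$, and $[w_{k^*},R]$. By (6), the first range has probability $O(w_0/\rho)$, and the range starting at $w_k$ has probability $O(w_k/\rho)$. For the last range, this holds because $w_{k^*}\ge\rho/2$. Since $n(w_0/\rho)^{(d+1)/2}\ge1$, inequality (10) yields

$$\Pr(Q(x_1)\text{ is extreme})\lesssim\frac{w_0}\rho\Big(1+\sum_{k\ge0}2^ke^{-c_12^{k(d+1)/2}}\Big)\lesssim\frac{w_0}\rho .$$

Summing over the $N$ points completes the proof. ∎

*Proof of Theorem 5.2(a).* We distinguish three cases.

- If $n\le1$, then $\Phi=N$, and the bound is trivial.
- If $n>1$ and $\epsilon/\rho\ge n^{-2/(d+1)}$, then $\Phi=A(\rho/\epsilon)^{(d-1)/2}$. Apply Theorem 5.1 conditionally on $\mathcal D$.
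- If $n>1$ and $\epsilon/\rho<n^{-2/(d+1)}$, then $\Phi=Nn^{-2/(d+1)}$. Lemma B.1, applied conditionally on $Q$, bounds $\mathbb EK$. Applied to the identity map, it bounds $\mathbb E|CH(\mathcal D)|$, which is at least $\mathbb E\hat K$.

By Fubini's theorem, some fixed choice of the offsets makes the expectation of $K+\hat K$ over $\mathcal D$ no larger than its average. This choice gives the deterministic quantizer. ∎

## C Proof of Theorem 5.2(b)

We use hyperboloid coordinates centered at $o$, and assign an arbitrary direction to $o$ itself. Fix $h\in[\epsilon,\rho]$ and put $\alpha=\sqrt{h\rho}/\sinh R$. Then $\alpha\le1$ and

$$\alpha^{-(d-1)}=A(\rho/h)^{(d-1)/2}.$$

**Lemma C.1.** *There is an absolute constant $C_1$ with the following property. If $x\in\mathcal D$ has depth at most $h$ and direction $v$, then some $y\in CH(\mathcal Y)$ has direction within angle $C_1\alpha$ of $v$.*

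*Proof.* Put $t=R-h-\epsilon$. If $t\le0$, then $R\le2h\le2$, and $\alpha\ge R/(2\sinh R)>1/4$. In this case any $C_1\ge4\pi$ works.

Assume $t>0$. We have $s_{v,t}(x)=d_H(o,x)-t\ge\epsilon$. Since $\operatorname{conv}\mathcal Y$ has a point within distance $\epsilon$ of $x$, it meets $\{s_{v,t}\ge0\}$. The complementary half-space is convex, so some $y\in CH(\mathcal Y)$ satisfies $s_{v,t}(y)\ge0$.

Let $r=d_H(o,y)$, and let $\varphi$ be the angle between $v$ and the direction of $y$. Then $t\le r\le R+\epsilon$, because $\operatorname{conv}\mathcal D\subset B_R$. By (2),

$$\cos\varphi\ge\frac{\tanh t}{\tanh r}\ge\frac{\tanh t}{\tanh(R+\epsilon)} .$$

Using $t\ge R-2$ and then (4), we obtain

$$1-\cos\varphi\le\frac{\sinh(h+2\epsilon)}{\sinh(R+\epsilon)\cosh t}\le\frac{e^2\sinh(3h)}{\sinh R\cosh R}\lesssim\frac{h\rho}{\sinh^2R}=\alpha^2 .$$

The claim follows from $1-\cos\varphi\ge2\varphi^2/\pi^2$. ∎

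*Proof of Theorem 5.2(b).* Choose a maximal set of directions $v_1,\dots,v_M$ whose mutual angles exceed $2(C_1+1)\alpha$. The caps of that angular radius about these directions cover the sphere, so $M\gtrsim\alpha^{-(d-1)}$.

Let $U_l$ be the set of points of $B_R$ with depth at most $h$ and direction within angle $\alpha$ of $v_l$. By (6), each $U_l$ has probability

$$\pi_0\gtrsim(h/\rho)\,\alpha^{d-1}=(h/\rho)^{(d+1)/2}/A .$$

By Lemma C.1, each $U_l$ that contains a data point yields an extreme point of $\mathcal Y$ with direction within $(C_1+1)\alpha$ of $v_l$. These extreme points are distinct for distinct $l$. Therefore

$$\mathbb E|CH(\mathcal Y)|\ge M\big(1-(1-\pi_0)^N\big)\gtrsim A\left(\frac\rho h\right)^{\frac{d-1}2}\min\left\{1,\ n\left(\frac h\rho\right)^{\frac{d+1}2}\right\}.$$

If $n\le1$, take $h=\rho$. Otherwise, take $h=\max\{\epsilon,\rho n^{-2/(d+1)}\}$. In both cases the right-hand side equals $\Phi$. The statement about quantizers follows from the observation on Hausdorff distances in Section 4. ∎

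## D Proofs of Propositions 5.3 and 5.4

In this appendix, constants may depend on $R$.

*Proof of Proposition 5.3.* The polar grid has $\Theta(1/\epsilon)$ sectors of equal angle, cut into rings of hyperbolic width $\Theta(\epsilon)$. Its codewords lie on the rays bisecting the sectors. Each ray carries at most two extreme points, so $K\lesssim\epsilon^{-1}$. Lemma B.1 gives $\mathbb EK\lesssim N\epsilon+N^{1/3}$; for $N<A$ this bound is trivial.

The outermost ring has $\Theta(1/\epsilon)$ bins, each of probability $\Theta(\epsilon^2)$. Their codewords lie on a circle that encloses all other codewords. Since discs are strictly convex, every occupied outer bin gives an extreme point. Hence

$$\mathbb EK\gtrsim\epsilon^{-1}\min\{1,N\epsilon^2\}=\min\{\epsilon^{-1},N\epsilon\}.$$

This is the required lower bound when $\epsilon\ge N^{-2/3}$. When $\epsilon<N^{-2/3}$, Theorem 5.2(b) gives $\mathbb EK\gtrsim N^{1/3}$. ∎

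*Proof of Proposition 5.4.* We use two known results.

- **Andrews (1963).** A $d$-dimensional polytope with vertices in $\mathbb Z^d$ and volume $V$ has $O(V^{(d-1)/(d+1)})$ vertices.
- **Bukh & Dong (2022, Theorem 1).** For every $b>0$ there is $b'=b'(d,b)>0$ with the following property. Suppose that, in an $M$-point subset of $\mathbb R^d$, the ratio of the largest to the smallest distance is less than $bM^{1/d}$. Then at least $b'M^{(d-1)/(d+1)}$ of its points are the vertices of a convex polytope. Their proof separates each selected point from the others by a hyperplane and needs no general position assumption.

For the upper bound, run Algorithm 1 with all offsets equal to zero. In each cell, the codewords then lie in an affine copy of the grid $\{1,\dots,1/\delta\}^d$. By Andrews' theorem, any subset of this grid has $O(\delta^{-d(d-1)/(d+1)})$ extreme points. A lower-dimensional subset can first be made full-dimensional by adding grid points outside its affine hull, one at a time, which preserves its extreme points. Only $O(1)$ cells meet $B_R$, so the upper bound follows.

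For the lower bound, let $Q$ be any deterministic $\epsilon$-quantizer, and use Klein coordinates centered at $o$. Let $\mathcal G$ be the set of points of $2\epsilon\mathbb Z^d$ of norm at most $\tanh R$, so that $|\mathcal G|\asymp\epsilon^{-d}$. By (3), the map $Q$ moves each of these points by Euclidean distance at most $\epsilon/2$. Thus $Q(\mathcal G)$ has $|\mathcal G|$ points, with mutual distances between $\epsilon$ and $2$. By the theorem of Bukh and Dong, it has a subset in convex position of size at least a constant times $\epsilon^{-d(d-1)/(d+1)}$. The preimage of this subset in $\mathcal G$ is the required data set. ∎
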